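\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\Tab}{\mathcal H}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pmop}{\mathrm{PMOP}}

\title{Parametric Multi-Objective Matchings and Flows:\\ Weight Set Components Have Quasi-Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuden, Nemesch and Ruzika solve two special cases of parametric biobjective linear programming by inspecting weight set components. We solve the general problem, for any fixed number of objectives and parameters, on all generalized matching problems. This class contains shortest paths, minimum cost flows and capacitated $b$-matchings in non-bipartite graphs. Our main theorem states that, with $n$ variables and $d$ objectives, every weight set component has $n^{O(d\log n)}$ facets and can be computed on its own in time $n^{O(d\log n)}$ times a polynomial in the input size. The number of components, in contrast, can be exponential. The classical halving argument for parametric shortest paths fails in non-bipartite graphs. We replace it by a balanced decomposition of a polygon whose chords are the blossoms. As a consequence, the parameter values at which a given solution is efficient can be found in quasi-polynomial time. A minimal solution set and all breakpoints can be found in time polynomial in the size of that set and quasi-polynomial in the input. The exponent $\Theta(\log n)$ is optimal under the Exponential Time Hypothesis. For the closure problem, a special minimum cut problem, the same tasks are NP-hard.
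\end{abstract}

\section{Introduction}

This article concerns optimization problems that have several objectives, all of which depend on parameters. Each of these two features has its own literature, which we sketch first.

Parametric optimization goes back to Gass and Saaty~\cite{GS} and is surveyed in~\cite{Survey}. A basic question is how often the optimal solution can change. For shortest paths in directed graphs, Gusfield~\cite{Gus} proves the upper bound $n^{O(\log n)}$, and Carstensen~\cite{CarT} shows that it is attained; see also~\cite{MS,GR}. Quasi-polynomial bounds for several parameters are given in~\cite{GR,BFP,CGR}. These upper bounds rest on the fact that both halves of a shortest path are shortest paths. For minimum cost flows and minimum cuts, the number of changes can be exponential~\cite{Car}. For matchings, even bipartite ones, we know of no quasi-polynomial bound (cf.~\cite{HY}).

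In multi-objective optimization, the weights of the weighted sum scalarization play the role of parameters. The weights for which a given image is optimal form its \emph{weight set component}. Benson and Sun~\cite{BS} and Przybylski et al.~\cite{PGE} base algorithms on these polytopes. For a fixed number of objectives, B\"okler and Mutzel~\cite{BM} compute all extreme nondominated images in output-polynomial time. The output can be exponentially large already for biobjective flows~\cite{Ruhe}, so this gives no good bound on the effort for a single component.

The two subjects first met in sensitivity analysis, which asks for the changes of the objectives under which a given solution stays efficient~\cite{HLW,Sit}. Yuden, Nemesch and Ruzika~\cite{YNR} pose the full problem for the objectives $c_1+\lambda d_1$ and $c_2+\lambda d_2$. The task is to find a smallest set $S$ of solutions that yields the extreme nondominated images for every $\lambda\ge0$, together with the \emph{breakpoints} at which the required solutions change. They settle the cases $d_2=0$ and $d_2=d_1$. There, the problem is equivalent to a triobjective one, every solution is needed on one interval, and two linear programs over its weight set component find this interval. In the general case, the relevant weights form a curved surface. A component can meet this surface in many separate pieces, and to find them we determine its facets.

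We treat the general case, with any fixed number of objectives and parameters, for the \emph{generalized matching problems} of Edmonds and Johnson~\cite{EJ}. Let $n$ be the number of variables and $L$ the input length. Our results are the following.
\begin{enumerate}[label=\roman*.]
\item With $d$ objectives, every weight set component has $n^{O(d\log n)}$ facets. It can be computed in time $n^{O(d\log n)}L^{O(1)}$ without knowing any other component (Theorem~\ref{thm:main}). The facet bound does not depend on the capacities or the costs.
\item The parameter values at which a given solution is efficient can be computed in time $(Ln^{\log n})^{O(1)}$. The whole parametric problem can be solved in time $(|S|Ln^{\log n})^{O(1)}$ (Theorems~\ref{thm:single} and~\ref{thm:all}).
\item The exponent $\log n$ is necessary, already for shortest paths with two objectives and one parameter (Theorem~\ref{thm:eth}). The results do not extend to all totally unimodular systems (Theorem~\ref{thm:closure}).
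\end{enumerate}
As by-products, we extend Gusfield's bound to shortest odd paths, and we enumerate the extreme nondominated images of non-parametric problems with quasi-polynomial delay.

For flows, the facet bound can be deduced from multi-parametric shortest path bounds by looking at cycles in the residual network. The main difficulty lies in non-bipartite graphs, where a part of a shortest augmenting path need not be shortest. We show that the blossoms of an optimal dual solution form non-crossing chords of the path, and that cutting the path along such chords does preserve optimality. This yields a procedure with only $O(\log n)$ rounds of comparisons. The other ingredients are known. Following a parallel algorithm round by round over all parameter values is an idea of Megiddo~\cite{Meg} and Mulmuley~\cite{Mul}, and a count of this kind gives the bound $n^{O(d\log n)}$ for paths~\cite{CGR}. Balanced cutting of triangulations is classical~\cite{Cha}. Svensson and Tarnawski~\cite{ST} combine laminar families with logarithmically many rounds for a different purpose, the isolation of a perfect matching.

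Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:structure} proves the structural results and Section~\ref{sec:alg} turns them into algorithms. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:pre}

Throughout, $X\subseteq\Z^n$ is a finite non-empty set, $n\ge2$, and $L$ is the binary encoding length of the input. Logarithms have base two, $\sd$ is the symmetric difference, and $w>0$ means that all components of $w$ are positive.

\subsection{Multi-objective optimization and weight set components}

For $C\in\Q^{k\times n}$, consider the linear program $\min\{Cx:x\in\conv X\}$. By Isermann's theorem~\cite{Ise}, a solution is \emph{efficient} for this program if and only if it minimizes $w^\top Cx$ for some $w>0$. The \emph{extreme nondominated images} are the vertices of $\conv(CX)+\R^k_{\ge0}$. Equivalently, they are the points $y\in CX$ that are the unique minimizer of $w^\top y$ for some $w>0$. A \emph{solution set} is a subset of $X$ that contains a preimage of each of them. It is \emph{minimal} if it has the smallest possible cardinality.

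\begin{definition}[\textbf{Weight cone}]
For $F\in\Q^{d\times n}$ and $x\in X$, let
\[
\K_F(x):=\{w\in\R^d: w^\top Fx\le w^\top Fx'\text{ for all }x'\in X\}.
\]
The intersection of $\K_F(x)$ with the standard simplex is the \emph{weight set component} of $Fx$.
\end{definition}

\subsection{Parametric multi-objective programming}

\begin{definition}[\textbf{Parametric multi-objective program}]
Let $C_0,\dots,C_p\in\Q^{k\times n}$ and $C(\lambda):=C_0+\sum_{j=1}^p\lambda_jC_j$. The problem PMOP is the family
\[
\min\{C(\lambda)x:x\in\conv X\},\qquad\lambda\in\R^p_{\ge0}.\tag{$\pmop(\lambda)$}
\]
A \emph{solution set} of PMOP is a set $S\subseteq X$ that is a solution set of every $\pmop(\lambda)$, and minimality again refers to cardinality. The \emph{parameter set} $\Lambda(x)$ consists of all $\lambda$ for which $x$ is efficient. For $p=1$, a value $\lambda>0$ is a \emph{breakpoint} if $\pmop(\lambda-\varepsilon)$ and $\pmop(\lambda+\varepsilon)$ have no common minimal solution set for all small $\varepsilon>0$.
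\end{definition}

For $k=2$ and $p=1$, this is the parametric biobjective problem of~\cite{YNR}. Stack $C_0,\dots,C_p$ to a matrix $F$ with $d=k(p+1)$ rows. Then
\begin{equation}\label{eq:phi}
w^\top C(\lambda)x=\varphi(w,\lambda)^\top Fx,\qquad\text{where }\varphi(w,\lambda):=(w,\lambda_1w,\dots,\lambda_pw).
\end{equation}
For every $z\ne0$, the function $\varphi^\top z$ is a non-zero multilinear polynomial in $(w,\lambda)$. We handle such polynomials by cylindrical algebraic decomposition.

\begin{theorem}[Collins~\cite{Col}]\label{thm:cad}
Let $h$ rational polynomials of bounded degree in a fixed number of variables be given. In polynomial time, one can partition the space into $(h+1)^{O(1)}$ connected semialgebraic cells on which each polynomial has constant sign. The output includes these signs, a rational point in every open cell, and the projections of the cells onto every initial segment of the coordinates. Two projections onto the same coordinates are equal or disjoint.
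\end{theorem}

\subsection{Matchings}

\begin{definition}[\textbf{Generalized matching problem}]
The feasible set of a generalized matching problem is $X=\{x\in\Z^n:Ax=b,\ \ell\le x\le u\}$. Here, all data are integral, and the absolute values of the entries in each column of $A$ sum to at most two.
\end{definition}

Examples are minimum cost flows, assignments, capacitated $b$-matchings, edge covers and $T$-joins. A linear function can be minimized over such a set in polynomial time~\cite{EJ},~\cite[Ch.~36]{Sch}.

Our graphs may have parallel edges but no loops. For a vertex set $U$, let $\delta(U)$ be the set of edges with exactly one end in $U$. A vertex that is not covered by a matching is \emph{exposed}. A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{theorem}[Edmonds~\cite{Edm}; see {\cite[Ch.~25--26]{Sch}}]\label{thm:edm}
Let $G=(V,E)$ have a perfect matching, and let $\omega\colon E\to\R$. There are numbers $y_v\in\R$ for $v\in V$, a laminar family $\mathcal L$ of vertex sets of odd size, and numbers $y_U>0$ for $U\in\mathcal L$ such that
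\begin{equation}\label{eq:dual}
\omega(e)\ge y_v+y_{v'}+\sum_{U\in\mathcal L:\,e\in\delta(U)}y_U\qquad\text{for every edge }e=vv',
\end{equation}
and the minimum weight of a perfect matching equals $\sum_vy_v+\sum_Uy_U$.
\end{theorem}

By complementary slackness, every perfect matching of minimum weight satisfies~\eqref{eq:dual} with equality on all its edges. It also has exactly one edge in $\delta(U)$ for every $U\in\mathcal L$.

\section{Weight set components of matching problems}\label{sec:structure}

We first study a single augmentation of a matching. We then derive the main theorem, first for perfect matchings and then in general.

\subsection{One augmentation in logarithmically many rounds}

Let $G=(V,E)$ have at most $m$ vertices and at most $m$ edges, and let $\omega\colon E\to\R$. We call a matching \emph{optimal} if no matching that covers the same vertices has smaller weight. Let $M$ be a matching with exactly two exposed vertices $s$ and $t$. If $M$ is optimal, a perfect matching of minimum weight arises from $M$ by an exchange along one $s$-$t$ path. However, this path cannot simply be cut in two.

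\begin{example}
Take the path $s,v_1,\dots,v_6,t$ and $M=\{v_1v_2,v_3v_4,v_5v_6\}$. Give weight $0$ to the edges of $M$ and weight $1$ to the other path edges. Add the edges $sv_6$ and $v_3v_5$ with weight $0$. Then $M$ is optimal, and the given path is its only augmenting path. An exchange along the part from $s$ to $v_4$ yields the matching $\{sv_1,v_2v_3,v_5v_6\}$ of weight $2$. But $\{sv_6,v_3v_5,v_1v_2\}$ covers the same vertices and has weight $0$.
\end{example}

We therefore allow a constant number of exposed vertices. To break ties, number the edges $e_1,e_2,\dots$ and let $\rho(H):=\sum_{e_i\in H\setminus M}2^i$. Order the matchings lexicographically by $(\omega(H),\rho(H))$. Among matchings that cover the same vertices, this order has no ties, because $H$ is then determined by $H\setminus M$. Algorithm~\ref{alg:merge} uses this order.

\begin{algorithm}[ht]
\caption{Merging algorithm}\label{alg:merge}
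\begin{algorithmic}[1]
\State $\Tab_0\gets\{M\}$ and $R\gets\lceil5\log m\rceil+1$
\For{$i=1,\dots,R$}
\State Form all sets $M\sd H_1\sd H_2\sd J$ with $H_1,H_2\in\Tab_{i-1}$, $J\subseteq E$ and $|J|\le3$.
\State The \emph{candidates} are those sets that are matchings with at most $18$ exposed vertices.
\State For each set of exposed vertices that occurs, put the smallest candidate into $\Tab_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:merge}
If $M$ is optimal and $G$ has a perfect matching, then the table $\Tab_R$ contains a perfect matching of minimum weight.
\end{theorem}

\begin{proof}
For small $\varepsilon>0$, our order is induced by the edge weights $\omega':=\omega+\varepsilon\rho$. Call a matching \emph{least} if it is the smallest of all matchings of $G$ that cover the same vertices. The matching $M$ is least, since it is optimal and $\rho(M)=0$. A least matching that is a candidate in round $i$ belongs to $\Tab_i$. Since $H=M\sd M\sd H$, it follows that $M$ belongs to every table, and that a least matching in one table belongs to all later ones. We show that the least perfect matching $N$ belongs to $\Tab_R$.

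\medskip\noindent\textbf{Step 1: A criterion for least matchings.}
Add a new edge $f=st$ with $\omega'(f):=\omega'(N)-\omega'(M)$. Then $M+f$ and $N$ are the only perfect matchings of minimum $\omega'$-weight in $G+f$. Their symmetric difference is a single cycle $\Gamma$. Indeed, an exchange along any one of its cycles changes the weight of $M+f$ by a non-negative amount, and these amounts sum to zero. A second cycle would therefore give a third minimum.

Take $\mathcal L$ and $y$ from Theorem~\ref{thm:edm} for $G+f$ and $\omega'$. We claim:
\begin{equation}\label{eq:crit}
\text{every matching $H\subseteq M\cup N$ with $|H\cap\delta(U)|\le1$ for all $U\in\mathcal L$ is least.}
\end{equation}
Let $H'$ be a matching that covers the same vertex set $V(H)$. Both $|H\cap\delta(U)|$ and $|H'\cap\delta(U)|$ have the parity of $|U\cap V(H)|$. Hence $|H'\cap\delta(U)|\ge|H\cap\delta(U)|$. Since~\eqref{eq:dual} holds with equality on $H$,
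\[
\omega'(H')\ge\sum_{v\in V(H)}y_v+\sum_{U\in\mathcal L}y_U|H'\cap\delta(U)|\ge\sum_{v\in V(H)}y_v+\sum_{U\in\mathcal L}y_U|H\cap\delta(U)|=\omega'(H).
\]
This proves~\eqref{eq:crit}.

\medskip\noindent\textbf{Step 2: A triangulated polygon.}
If $\Gamma$ has two edges, then $|M\sd N|=1$ and $N\in\Tab_1$. Otherwise, draw a convex polygon whose \emph{corners are the edges of $\Gamma$} in cyclic order.

Let $U\in\mathcal L$. Each of $M+f$ and $N$ has exactly one edge in $\delta(U)$. If this is the same edge, the condition on $U$ in~\eqref{eq:crit} always holds. Otherwise, these two edges are the only edges of $\Gamma$ in $\delta(U)$. We join the two corners by a segment, the \emph{chord} of $U$, which may be a side of the polygon. Deleting the two edges splits $\Gamma$ into two paths, one inside $U$ and one outside. If the chords of $U$ and $U'$ had four distinct ends in alternating order, then $U\cap U'$, $U\setminus U'$ and $U'\setminus U$ would all be non-empty. This contradicts laminarity.

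So no two chords cross. Fix a triangulation of the polygon in which every chord is a side of a triangle. Call two triangles adjacent if they share a diagonal. The triangles then form a tree with at most $m$ nodes and maximum degree at most three.

\medskip\noindent\textbf{Step 3: Clusters yield least matchings.}
For a subtree $Q$, a \emph{boundary diagonal} is a diagonal shared by a triangle in $Q$ and a triangle outside $Q$. A \emph{cluster} is a subtree with at most four boundary diagonals. Let $P(Q)$ be the set of corners that lie on some triangle of $Q$. Let $I(Q)$ be the set of corners all of whose triangles are in $Q$. The triangles at a corner form a path in the tree. So every corner in $B(Q):=P(Q)\setminus I(Q)$ is an end of a boundary diagonal, and $|B(Q)|\le8$. Define
\[
D(Q):=(P(Q)\cap M)\cup(I(Q)\cap N),\qquad H(Q):=M\sd D(Q).
\]
Thus $H(Q)$ arises from $M$ by deleting the edges in $P(Q)\cap M$ and inserting those in $I(Q)\cap N$. It never contains $f$.

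Let $e$ be an inserted edge. Every corner that shares a triangle with $e$ lies in $P(Q)$. This applies to the two neighbors of $e$ on $\Gamma$. They belong to $M+f$ and hence not to $H(Q)$, so $H(Q)$ is a matching. It also applies to the other end of every chord at $e$, which likewise belongs to $M+f$. So $H(Q)$ never contains both ends of a chord. By~\eqref{eq:crit}, $H(Q)$ is least.

Now let $v\ne s,t$ be exposed in $H(Q)$. Its edge $e\in M$ lies in $P(Q)$, and its edge $e'\in N$ does not lie in $I(Q)$. If $e\in I(Q)$, then $e'\in P(Q)$. So $e$ or $e'$ lies in $B(Q)$. Hence $H(Q)$ has at most $2+2\cdot8=18$ exposed vertices.

\medskip\noindent\textbf{Step 4: Merging clusters.}
If $Q$ is a single triangle, then $|D(Q)|\le3$, and so $H(Q)\in\Tab_1$. Suppose that a diagonal with ends $e,e'$ splits a cluster $Q$ into two clusters $Q_1$ and $Q_2$. The triangles at any other corner all lie on one side of this diagonal. Therefore, $D(Q)$ and $D(Q_1)\sd D(Q_2)$ agree outside $\{e,e'\}$, and
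\[
H(Q)=M\sd H(Q_1)\sd H(Q_2)\sd J\qquad\text{for some }J\subseteq\{e,e'\}\setminus\{f\}.
\]
By Step~3, $H(Q_1),H(Q_2)\in\Tab_i$ thus implies $H(Q)\in\Tab_{i+1}$.

\medskip\noindent\textbf{Step 5: Balanced splitting.}
Let $Q$ have $q\ge2$ triangles and at most three boundary diagonals. The largest branch at a centroid of $Q$ has between $\max\{1,(q-1)/3\}\ge q/4$ and $q/2$ nodes. Cutting it off gives two clusters with at most $3q/4$ triangles each.

If one of them has four boundary diagonals, we split it once more. Attach a new leaf to it for each boundary diagonal. All degrees remain at most three, so the smallest subtree containing the four new leaves has exactly two nodes of degree three. An edge on the path between these nodes separates the leaves into two pairs. Cutting there gives two clusters with three boundary diagonals each.

Thus, two levels of splitting reduce the size by a factor of $3/4$ and restore the bound of three boundary diagonals. The whole triangulation $Q^*$ is split into single triangles within $2\log_{4/3}m\le5\log m$ levels. By Step~4, $H(Q^*)\in\Tab_R$. Finally, $D(Q^*)=\Gamma\setminus\{f\}$, and so $H(Q^*)=N$.
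\end{proof}

Algorithm~\ref{alg:merge} is much slower than the blossom algorithm. Its advantage is that it has few rounds, and that the comparisons of a round are known when the round starts. This lets us run it for a whole space of weight functions at once.

\begin{theorem}\label{thm:list}
Let $G$ and $M$ be as above, and let $c\colon E\to\Q^d$. In time $m^{O(d\log m)}L^{O(1)}$, one can compute a list of $m^{O(d\log m)}$ perfect matchings with the following property. If $G$ has a perfect matching and $w\in\R^d$ is such that $M$ is optimal for $\omega=w^\top c$, then the list contains a perfect matching of minimum $\omega$-weight.
\end{theorem}

\begin{proof}
A table has at most $(m+1)^{18}$ entries. Given $\Tab_{i-1}$, there are $m^{O(1)}$ candidates, and they do not depend on $w$. The table $\Tab_i$ is determined by the signs of the $h=m^{O(1)}$ linear forms $w^\top(c(H)-c(H'))$, where $H$ and $H'$ are candidates. On $\R^d$, any $h$ linear forms take at most $\sum_{j\le d}2^j\binom hj\le(2h+1)^d$ sign vectors. These can be enumerated by adding one form at a time and solving linear programs.

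Hence every table has $m^{O(d)}$ possible successors. We generate all $m^{O(dR)}$ tables that can be reached in $R$ steps, and we list the perfect matchings in them. Theorem~\ref{thm:merge} gives the claim.
\end{proof}

\subsection{The main theorem}

\begin{proposition}\label{prop:pm}
Let $M$ be a perfect matching of a graph $G$ with at most $m$ vertices and at most $m$ edges, and let $c\colon E\to\Q^d$. In time $m^{O(d\log m)}L^{O(1)}$, one can compute a list $\mathcal N$ of $m^{O(d\log m)}$ perfect matchings such that, for every $w\in\R^d$, the matching $M$ is optimal for $w^\top c$ if and only if $w^\top c(M)\le w^\top c(N)$ for all $N\in\mathcal N$.
\end{proposition}

\begin{proof}
Extend $c$ to $\hat c\colon E\to\Q^{d+1}$ by a coordinate that is $0$ on $M$ and $1$ elsewhere. For every $f\in M$, apply Theorem~\ref{thm:list} to $G-f$, $M-f$ and $\hat c$. Let $\mathcal N$ be the union of the lists. The stated inequalities are clearly necessary for optimality.

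Suppose that $M$ is not optimal for $w^\top c$. Then
\[
\tau:=\max_{N\ne M}\frac{w^\top c(M)-w^\top c(N)}{|N\setminus M|}>0,
\]
where $N$ ranges over the perfect matchings. For the weights $(w,\tau)^\top\hat c$, both $M$ and a maximizer $N$ have minimum weight. Choose $f\in M\setminus N$. Then $M-f$ is optimal in $G-f$ for these weights. So $\mathcal N$ contains a perfect matching $N'$ of $G-f$ with the same weight as $N$, and hence as $M$. Since $N'\ne M$,
\[
w^\top c(N')=w^\top c(M)-\tau|N'\setminus M|<w^\top c(M).\qedhere
\]
\end{proof}

The usual reduction from generalized matchings to perfect matchings creates a graph whose size grows with the capacities. Near one solution, a standard proximity argument gives a small graph.

\begin{theorem}[\textbf{Main theorem}]\label{thm:main}
Let $X\subseteq\Z^n$ be the feasible set of a generalized matching problem, $F\in\Q^{d\times n}$ and $x\in X$. In time $n^{O(d\log n)}L^{O(1)}$, one can compute a set $Z(x)\subseteq\{F(x'-x):x'\in X\}$ of size $n^{O(d\log n)}$ with
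\[
\K_F(x)=\{w\in\R^d:w^\top z\ge0\text{ for all }z\in Z(x)\}.
\]
In particular, every weight set component has $n^{O(d\log n)}$ facets.
\end{theorem}

\begin{proof}
A \emph{move} $(j,\sigma)$ with $\sigma\in\{-1,1\}$ changes $x_j$ by $\sigma$. Write $\sigma$ times the $j$-th column of $A$ as an ordered sum of two \emph{labels}, each of which is zero or a signed unit vector. Represent the move by an edge whose two ends carry these labels. Call a multiset of moves \emph{balanced} if its labels sum to zero, that is, if it does not change $Ax$. This holds if and only if the ends of its edges can be arranged in pairs whose labels sum to zero.

We first show that if $x$ does not minimize a given linear function, then there is a better $x'\in X$ with $\|x'-x\|_\infty\le2$. Choose a better $x'$ with minimum $\|x'-x\|_1$. For each $j$, take $|x'_j-x_j|$ copies of the move from $x_j$ towards $x'_j$. This multiset is balanced. It has no non-empty proper balanced part. Otherwise, that part and its complement would both lead to feasible points closer to $x$, and one of them would be better than $x$. Hence the edges of the moves and a pairing of their ends form a single cycle. If some move had three copies, the cycle would traverse two of them in the same direction. The moves from the first of these copies up to, but excluding, the second would then form a proper balanced part. This proves the claim.

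Now build a graph $G$. For each $j$, each $\sigma$ and each $i\in\{1,2\}$ with $\ell_j\le x_j+i\sigma\le u_j$, take a new copy of the edge of $(j,\sigma)$. Its cost is $-\sigma$ times the $j$-th column of $F$. These edges form a perfect matching $M$. In addition, join any two vertices whose labels sum to zero by an edge of cost zero. The graph has $O(n^2)$ vertices and edges.

For a perfect matching $N$, the moves in $M\setminus N$ are balanced and respect the bounds. They lead to a point $x(N)\in X$ with $c(N)-c(M)=F(x(N)-x)$. Every $x'\in X$ with $\|x'-x\|_\infty\le2$ arises in this way. Thus, $w\in\K_F(x)$ if and only if $M$ is optimal for $w^\top c$. Take $Z(x):=\{c(N)-c(M):N\in\mathcal N\}$ with $\mathcal N$ from Proposition~\ref{prop:pm}.
\end{proof}

\subsection{Further consequences}

Theorem~\ref{thm:list} extends Gusfield's bound to path problems in which subpaths need not be optimal.

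\begin{corollary}
Let a simple undirected graph with $n$ vertices and costs $c\colon E\to\Q^d$ contain an $s$-$t$ path with an odd number of edges. There is a set of $n^{O(d\log n)}$ such paths that contains a shortest one for every $w\in\R^d$ with $w^\top c\ge0$.
\end{corollary}

\begin{proof}
We use Edmonds' well-known reduction. Add a disjoint copy of $G-s-t$, and join each vertex to its copy by an edge of cost zero. The joining edges form a matching $M$ that exposes $s$ and $t$ and is optimal whenever $w^\top c\ge0$. Its augmenting paths correspond to the odd $s$-$t$ paths of $G$, with equal weights. If $N$ is a perfect matching of minimum weight, then the path in $M\sd N$ is a shortest one, since alternating cycles have non-negative weight. Now apply Theorem~\ref{thm:list}.
\end{proof}

\begin{remark}
A common base of two matroids has minimum weight if and only if its exchange digraph has no negative cycle~\cite[Section~41.3]{Sch}. Its weight cone is therefore that of the zero circulation in a network with $O(n^2)$ arcs, and Theorem~\ref{thm:main} describes it by $n^{O(d\log n)}$ inequalities. The next section uses only such descriptions and a polynomial algorithm for linear objectives. So it applies to matroid intersection as well.
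\end{remark}

\section{Algorithms}\label{sec:alg}

Let $X$ be the feasible set of a generalized matching problem. In the first two subsections, $k$ and $p$ are fixed, hidden constants may depend on them, and $F$ and $\varphi$ are as in~\eqref{eq:phi}.

\subsection{The parameter set of one solution}

\begin{theorem}\label{thm:single}
For every $x\in X$, the set $\Lambda(x)$ is a union of $n^{O(\log n)}$ connected semialgebraic sets. For $p=1$, these are intervals and points. They can be computed in time $(Ln^{\log n})^{O(1)}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:phi} and Theorem~\ref{thm:main}, $\Lambda(x)$ is the projection onto $\lambda$ of
\[
\{(\lambda,w):\lambda\ge0,\ w>0,\ \varphi(w,\lambda)^\top z\ge0\text{ for all }z\in Z(x)\}.
\]
Apply Theorem~\ref{thm:cad} to the $n^{O(\log n)}$ polynomials in this description.
\end{proof}

\subsection{Minimal solution sets and breakpoints}

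Let $\Omega:=\{(w,\lambda):w>0,\ \lambda>0\}$, and call $\Omega(x):=\{q\in\Omega:\varphi(q)\in\K_F(x)\}$ the \emph{region} of $x$. We call the vector $Fx$ \emph{essential} if $\Omega(x)$ has non-empty interior.

\begin{proposition}\label{prop:ess}
For every solution set $S$ of PMOP, the set $FS$ contains all essential vectors. If the regions of the members of a set $S\subseteq X$ cover $\Omega$, then $S$ is a solution set.
\end{proposition}

\begin{proof}
Let $Fx$ be essential. The finitely many non-zero polynomials $\varphi^\top F(x'-x)$, $x'\in X$, have nowhere dense zero sets. So at some $(w,\lambda)\in\Omega(x)$, every optimal $x'$ satisfies $Fx'=Fx$. Then $C(\lambda)x$ is an extreme nondominated image, and each of its preimages $x'$ has $Fx'=Fx$.

If the regions of $S$ cover $\Omega$, then by continuity $S$ contains an optimal solution for every $w>0$ and $\lambda\ge0$. Every extreme nondominated image of $\pmop(\lambda)$ is the unique minimizer for some $w>0$, so it has a preimage in $S$.
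\end{proof}

\begin{algorithm}[ht]
\caption{Covering algorithm}\label{alg:cover}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\While{the regions $\Omega(x)$, $x\in S$, do not cover $\Omega$}
\State Choose a rational point $q\in\Omega$ that is not covered.
\State Find $x\in X$ such that $q\in\Omega(x)$ and $Fx$ is essential.
\State Add $x$ to $S$ and compute $Z(x)$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
Algorithm~\ref{alg:cover} computes a minimal solution set $S$ of PMOP in time $(|S|Ln^{\log n})^{O(1)}$. For $p=1$, all breakpoints can be computed within the same bound.
\end{theorem}

\begin{proof}
Each iteration adds a preimage of a new essential vector. By Proposition~\ref{prop:ess}, the algorithm therefore stops with a minimal solution set.

The uncovered part of $\Omega$ is open, and it is described by $(|S|+1)n^{O(\log n)}$ polynomials of encoding length $L^{O(1)}$. If it is non-empty, it contains an open cell of their decomposition. So Theorem~\ref{thm:cad} implements lines 2 and 3.

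For line 4, let $q(\varepsilon):=q+(\varepsilon,\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2^{k+p-1}})$. Let $z=F(x'-x'')\ne0$ with $x',x''\in X$. Since $\varphi^\top z$ is multilinear and non-zero, $\varphi(q(\varepsilon))^\top z$ is a non-zero polynomial in $\varepsilon$ of bounded degree. Its encoding length is polynomial in $L$ and the length of $q$. Cauchy's root bound gives a rational $\varepsilon_0>0$ of polynomial length such that none of these polynomials vanishes on $(0,\varepsilon_0]$. Let $x$ minimize $\varphi(q(\varepsilon_0))^\top Fx$. The vector $Fx$ is the only optimal one at $q(\varepsilon_0)\in\Omega$, so it is essential. It stays optimal as $\varepsilon$ decreases to $0$, so $q\in\Omega(x)$.

Now let $p=1$. Define $S(\lambda)$ as the set of those $x\in S$ for which some $w>0$ satisfies $\varphi(w,\lambda)^\top F(x'-x)>0$ for all $x'\in S\setminus\{x\}$. For all but finitely many $\lambda$, the equation $C(\lambda)x=C(\lambda)x'$ with $x,x'\in X$ implies $Fx=Fx'$. For these $\lambda$, the set $S(\lambda)$ is a minimal solution set of $\pmop(\lambda)$, and every other one has the same image under $F$. Hence $\lambda>0$ is a breakpoint if and only if $S(\lambda-\varepsilon)\ne S(\lambda+\varepsilon)$ for small $\varepsilon>0$. The piecewise constant map $\lambda\mapsto S(\lambda)$ is obtained from Theorem~\ref{thm:cad} with $O(|S|^2)$ polynomials.
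\end{proof}

\subsection{Problems without a parameter}

Theorem~\ref{thm:main} also gives a running time that is linear in the output for ordinary multi-objective problems. Here, $k$ need not be fixed.

\begin{theorem}
The extreme nondominated images of a generalized matching problem with $k$ objectives can be enumerated with delay $n^{O(k\log n)}L^{O(1)}$.
\end{theorem}

\begin{proof}
The vertices and bounded edges of $\conv(CX)+\R^k_{\ge0}$ form a connected graph. We search it, starting at the lexicographic minimum, and output each vertex when its neighbors are computed. Let $Cx$ be a vertex, and take $Z(x)$ from Theorem~\ref{thm:main} with $F=C$. By duality, $Z(x)$ generates the cone of feasible directions of $\conv(CX)$ at $Cx$. Hence the bounded edges at $Cx$ have exactly those directions $z\in Z(x)\setminus\{0\}$ for which some $w>0$ satisfies $w^\top z=0$ and $w^\top z'>0$ for all $z'\in Z(x)\setminus\R_{\ge0}z$. For each $z$, one linear program finds such a $w$ if it exists. Minimizing $(w^\top Cx',-z^\top Cx')$ lexicographically over $x'\in X$ then gives the other end of the edge.
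\end{proof}

\section{Lower bounds}\label{sec:lower}

From now on, $k=2$ and $p=1$. Our instances hide the solutions of a hard problem at the points where an image set touches a parabola. Related reductions are due to Pardalos and Vavasis~\cite{PV} for quadratic programs and to Disser and Skutella~\cite{DS} for parametric flows.

We use two kinds of feasible sets. The first is the set of source-sink paths of an acyclic network, which is the feasible set of a generalized matching problem. The second is that of the \emph{closure problem}, $\{x\in\{0,1\}^n:x_i\le x_j\text{ for given pairs }(i,j)\}$, a special minimum cut problem~\cite{Pic}.

\subsection{From parabolas to breakpoints}

\begin{definition}[\textbf{Parabolic pair}]
Two affine functions $\alpha,\beta$ with integer coefficients form a \emph{parabolic pair} on a set $X_0$ if $\beta\ge\alpha^2$ on $X_0$. Their \emph{contact set} is $T:=\{\alpha(x):x\in X_0,\ \beta(x)=\alpha(x)^2\}$.
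\end{definition}

\begin{proposition}\label{prop:embed}
Let a parabolic pair on a path or closure instance be given. In polynomial time, one can construct a parametric biobjective instance of the same kind and a solution $x^3$ with the following properties. A minimal solution set has $|T|+2$ elements, there are $2|T|$ breakpoints, and $\Lambda(x^3)$ has $|T|+1$ connected components.
\end{proposition}

\begin{proof}
Replacing $(\alpha,\beta)$ by $(\alpha+a,\beta+2a\alpha+a^2)$ only shifts $T$. So we may assume $2\le\alpha\le h$ on $X_0$ for a positive integer $h$ of polynomial length. Put $\mu:=1+\lambda$. We add three solutions and arrange the objective values
\[
x^1\mapsto(0,0),\quad x^2\mapsto(2h\mu,-2h),\quad x^3\mapsto(h\mu,-h),\quad x\mapsto\bigl(\beta(x)-\tfrac19,\ \mu-2\alpha(x)\bigr)\ \text{ for }x\in X_0.
\]
For paths, put a new arc in front of the network to carry the terms that do not depend on $x$. Then add three arcs from the new source to the sink. For closures, add variables with $z_2\le z_1\le x_j\le z_0$ for all $j$. The choice $(z_0,z_1,z_2)=(1,0,0)$ gives $X_0$. The choices $(0,0,0)$, $(1,1,0)$ and $(1,1,1)$ give one solution each, which we call $x^1$, $x^3$ and $x^2$. Choosing the costs of $z_0,z_1,z_2$ in this order produces the required values.

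The solutions $x^1$ and $x^2$ are the unique minimizers of the two objectives. The sum of $\R^2_{\ge0}$ and the segment between their images is $\{y:y_1\ge0,\ y_2\ge-2h,\ y_1+\mu y_2\ge0\}$. The image $y$ of $x\in X_0$ satisfies the first two inequalities strictly, and
\[
y_1+\mu y_2=(\mu-\alpha(x))^2+\bigl(\beta(x)-\alpha(x)^2\bigr)-\tfrac19.
\]
By integrality, this is negative if and only if $\beta(x)=\alpha(x)^2$ and $|\mu-\alpha(x)|<1/3$. So if $|\mu-t|<1/3$ for some $t\in T$, there is exactly one further extreme nondominated image, and its preimages satisfy $(\alpha,\beta)=(t,t^2)$. For all other $\mu$ there is none. The image of $x^3$ is the midpoint of the segment, so $x^3$ is efficient precisely in the latter case. The three counts follow.
\end{proof}

\subsection{Shortest paths}

We adapt Carstensen's recursion with three copies, as presented in~\cite{MS,GR}, so that the optimal paths lie exactly on a parabola. Write $[q]:=\{0,\dots,q-1\}$.

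\begin{proposition}\label{prop:net}
Given a graph with $r^2$ vertices, one can construct in time $2^{O(r)}$ an acyclic network and a parabolic pair on its paths such that $|T|$ is the number of proper $3$-colorings of the graph.
\end{proposition}

\begin{proof}
Let $q:=3^r$, $W:=(r+1)q$ and $\kappa_j:=(25W)^{r-j}$ for $0\le j\le r$. A \emph{restriction} $V$ consists of sets $V_j(i)\subseteq[q]$ for $1\le j\le r$ and $0\le i\le W$. It is \emph{trivial} if all these sets equal $[q]$. Put
\[
T_j(V,i):=\{v_1\kappa_1+\dots+v_j\kappa_j:v_1\in V_1(i),\dots,v_j\in V_j(i)\}.
\]
For every integer $\theta$ with $|\theta|\le\kappa_j/2$, we build a network $G_j(\theta,V)$ with inputs and outputs numbered $0,\dots,W$. Its arc lengths are polynomials of degree at most two in a variable $\mu$. It has two properties.
\begin{enumerate}[label=(\alph*)]
\item Every path from an input $i$ to an output $i'$ has a length of the form $(\mu-\alpha)^2+\gamma$. Either $\gamma\ge\kappa_j^2/16$, or the path is \emph{clean}. This means that $\gamma=0$, $i'=i$ and $\alpha=t+i\theta$ for some $t\in T_j(V,i)$, called the \emph{value} of the path.
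\item If $i+jq\le W$, every $t\in T_j(V,i)$ is the value of a clean path from input $i$.
\end{enumerate}
The network $G_0(\theta,V)$ joins input $i$ to output $i$ by an arc of length $(\mu-i\theta)^2$.

For $j\ge1$, let $\theta_1:=2(\theta-\kappa_j)$, $\theta_2:=2\kappa_j$ and $\xi(i,l):=i\theta_1-l\theta_2$. Then $\kappa_j\le|\theta_1|\le3\kappa_j$ and $|\xi(i,l)|\le5W\kappa_j$. Take the three networks $G_{j-1}(\theta_1,V)$, $G_{j-1}(\theta_2,\text{trivial})$ and $G_{j-1}(\theta_1,V)$, and multiply their lengths by $\frac14$, $\frac12$ and $\frac14$. Join output $i$ of the first to input $l$ of the second if $l-i\in V_j(i)$. Join every output $l$ of the second to every input $i$ of the third. In both cases, the linking arc has length $-\xi(i,l)^2/8$.

Consider a path whose three parts have data $(\alpha_1,\gamma_1)$, $(\alpha_2,\gamma_2)$, $(\alpha_3,\gamma_3)$, and whose linking arcs have lengths $-\xi^2/8$ and $-\xi'^2/8$. Its length is $(\mu-\alpha)^2+\gamma$ with $\alpha=(\alpha_1+2\alpha_2+\alpha_3)/4$ and
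\[
\gamma=\frac{\gamma_1+2\gamma_2+\gamma_3}4+\frac{(\alpha_1-\alpha_2)^2+(\alpha_3-\alpha_2)^2}8+\frac{(\alpha_1-\alpha_3)^2}{16}-\frac{\xi^2+\xi'^2}8.
\]
All four fractions are non-negative, and the last is at most $\frac{25}4W^2\kappa_j^2$. If some part is not clean, the first fraction is at least $\kappa_{j-1}^2/64>9W^2\kappa_j^2$. If all parts are clean but their values are not all equal, then two consecutive values differ by at least $\kappa_{j-1}$. The second fraction is then at least $(20W\kappa_j)^2/8$. In both cases, $\gamma\ge\kappa_j^2/16$.

Otherwise, the parts are clean with a common value $t$, and they start at inputs $i$, $l$ and $i'$. Then $\alpha_1-\alpha_2=\xi$ and $\alpha_3-\alpha_2=\xi'$, so $\gamma=(i-i')^2\theta_1^2/16$. This is at least $\kappa_j^2/16$ unless $i=i'$. If $i=i'$, then $\gamma=0$ and $\alpha=t+(l-i)\kappa_j+i\theta$, so the path is clean. This proves (a). Property (b) follows by induction from the same formula, since $l\le i+q$.

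Split the vertices of the given graph into $r$ groups of size $r$, and identify the colorings of a group with $[q]$. For each group $h$, define a restriction $V^h$ as follows. For $i\in[q]$ and $j\ne h$, let $V^h_j(i)$ consist of the colorings of group $j$ that have no conflict with coloring $i$ of group $h$. Let $V^h_h(i)=\{i\}$ if $i$ is a proper coloring of group $h$. All other sets are empty.

Give $G_r(0,V^h)$ a source joined to all inputs and a sink joined from all outputs, by arcs of length zero. Put these $r$ networks in series, and divide all lengths by $r$. The length of a path is now an average of $r$ polynomials as in (a). So it has the form $(\mu-\alpha)^2+\gamma$ with $\gamma\ge0$. Moreover, $\gamma=0$ if and only if all $r$ parts are clean with the same value $\alpha$. Such a path exists if and only if $\alpha=\sum_jv_j\kappa_j$ for a proper coloring $(v_1,\dots,v_r)$, because the sum determines its digits $v_j$.

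The numbers $-2\alpha$ and $\beta:=\alpha^2+\gamma$ are coefficients of the length, so they are additive over the arcs. Multiply $\alpha$ by a common denominator of all arc coefficients of $\alpha$ and $\beta$, and multiply $\beta$ by its square. This gives a parabolic pair. The network has $3^r(qr)^{O(1)}=2^{O(r)}$ arcs, and all numbers have $O(r^2)$ bits.
\end{proof}

The Exponential Time Hypothesis (ETH) implies that, for some $\varepsilon>0$, the $3$-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\varepsilon\nu})$~\cite{IPZ}.

\begin{theorem}\label{thm:eth}
For parametric biobjective shortest path problems in acyclic networks with $n$ arcs, the following statements hold.
\begin{enumerate}[label=\roman*.]
\item A parameter set $\Lambda(x)$ can have $n^{\Omega(\log n)}$ connected components.
\item Under ETH, there is a constant $c>0$ such that none of the following can be computed in time $g(|S|)L^{c\log L}$, for any function $g$: a minimal solution set $S$, the set of breakpoints, or $\Lambda(x)$ for a given path $x$.
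\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:embed} and~\ref{prop:net} yield instances with $n\le L=2^{O(r)}$. A graph without edges gives $|T|=3^{r^2}$, which proves the first statement.

For the second, note that $|S|=2$ if the graph is not $3$-colorable. Run the supposed algorithm for $g(2)L^{c\log L}$ steps. If it has not stopped, the graph is $3$-colorable. If it has stopped, its output shows whether $T$ is empty. This decides $3$-colorability of graphs with $r^2$ vertices in time $2^{O(cr^2+r)}$, which contradicts ETH for small $c$.
\end{proof}

\subsection{Closures}

The constraint matrix of a closure problem is the transpose of that of a flow problem. In particular, it is totally unimodular. Nevertheless, its parameter sets can be far more complicated.

\begin{theorem}\label{thm:closure}
For parametric biobjective closure problems, $\Lambda(x)$ can have $2^{\Omega(\sqrt n)}$ connected components. It is NP-hard to decide whether a breakpoint exists. Unless $\mathrm P=\mathrm{NP}$, none of the three objects in Theorem~\ref{thm:eth} can be computed in time $g(|S|)L^{O(1)}$, for any function $g$.
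\end{theorem}

\begin{proof}
Take a $3$-CNF formula with $r$ variables and $q\ge0$ clauses. Introduce $\xi_i,\eta_i\in\{0,1\}$ for the two literals of variable $i$. Put $\kappa_i:=(q+1)4^i$ and $u_i:=\xi_i+\eta_i-1$, as well as $P:=\sum_i\kappa_i\xi_i$, $Q:=\sum_i\kappa_i\eta_i$ and $\sigma:=\sum_i\kappa_i$. For each clause and each of the at most seven assignments of its variables that satisfy it, form the product of the literals that this assignment makes true. Let $\psi$ be the sum of these products. Define
\[
\alpha:=P-Q,\qquad\beta:=2\sigma(P+Q)-\sigma^2-4PQ+2\sum_i\kappa_i^2u_i^2+q-\psi.
\]
Then
\[
\beta-\alpha^2=2\sum_i\kappa_i^2u_i^2-\Bigl(\sum_i\kappa_iu_i\Bigr)^2+q-\psi.
\]
If $u=0$, this is the number of clauses violated by $\xi$. Otherwise, let $j$ be the largest index with $u_j\ne0$. Then $|\sum_i\kappa_iu_i|\le\frac43\kappa_j$, and so $\beta-\alpha^2\ge\frac29\kappa_j^2-6q>0$.

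Since $u_i^2=1-\xi_i-\eta_i+2\xi_i\eta_i$, the products $\xi_i\eta_i$ cancel in $\beta$. All remaining non-linear monomials have negative coefficients. Replace each of them by a new binary variable that is bounded above by each of its factors. This gives a closure instance on which $\beta$ is affine. The replacement can only increase $\beta$, and it leaves $\beta$ unchanged when the new variables equal their monomials. We obtain a parabolic pair. Distinct assignments give distinct values $\alpha=\sum_i\pm\kappa_i$, so $|T|$ is the number of satisfying assignments.

Now apply Proposition~\ref{prop:embed}. For $q=0$, we have $|T|=2^r$ and $n=O(r^2)$. In general, a breakpoint exists if and only if the formula is satisfiable. The last claim follows by stopping the algorithm as in the proof of Theorem~\ref{thm:eth}.
\end{proof}

\section{Conclusion}

The weight set decomposition of a generalized matching problem can have exponentially many components, but each of them has only quasi-polynomially many facets. The reason is that an augmenting path can be cut along its blossoms into balanced pieces, each optimal for a constant number of exposed vertices. This solves the general parametric multi-objective problem on this class, with a running time whose exponent is of optimal order under ETH. The constants in our exponents are large, and we have not tried to reduce them.

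We leave two questions open. The first is whether Theorem~\ref{thm:main} extends to linear matroid parity. The second is whether, for perfect matchings and a fixed number of objectives, the total number of components is quasi-polynomial as well.

\end{document}
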